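# Exact Parameter Conditions for Order-Independent Weak Convergence of the Forward-Backward Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed forward-backward method, with summable errors, for the sum of an inverse strongly monotone operator and a maximal monotone operator on a Hilbert space. The step sizes are arbitrary positive numbers and the relaxation parameters are arbitrary nonnegative numbers. We give three series conditions that imply weak convergence whenever a zero exists. They hold if and only if the method converges on every solvable problem, for all summable errors, in whatever order the parameter pairs are used. Two of the three conditions are necessary even for a fixed order. Applications to variational inequalities and to gradient projection are included.

## 1. Introduction

Many problems of convex programming and variational analysis ask for a point $x$ of a real Hilbert space $\mathscr H$ such that

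$$0\in Ax+Bx. \tag{1}$$

Here $B$ is maximal monotone and $A:\mathscr H\to\mathscr H$ is $\kappa$-inverse strongly monotone ($\kappa$-ism), that is, $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$ with $\kappa>0$. The solutions are the fixed points of $T_r=(I+rB)^{-1}(I-rA)$ for any $r>0$. Forward-backward splitting [2, 3], with relaxation and errors, is the iteration

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT_{r_n}x_n+e_n,\qquad r_n>0,\quad \alpha_n\ge0. \tag{2}$$

Jiao and Wang [1] proved weak convergence for certain sequences with $r_n\le2\kappa$ and $\alpha_n\le4\kappa/(2\kappa+r_n)$. Later work [5–8] enlarged the range to $r_n<4\kappa$ and $\alpha_n\le2-r_n/(2\kappa)$. These results keep the steps away from zero and need a margin below the relaxation bound.

We impose no prior restriction on the pairs $(r_n,\alpha_n)$, and we determine all sequences of pairs for which convergence is guaranteed in every order. The answer covers irregular and vanishing steps, relaxations tending to $2$, and relaxations above $2-r_n/(2\kappa)$. It also shows exactly how the permitted excess shrinks as $r_n$ approaches $0$ or $2\kappa$.

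Section 2 contains the lemmas, including a bound on the growth of the residual under arbitrary changes of step. Section 3 proves sufficiency and necessity. Section 4 treats projection algorithms.

## 2. Preliminary and Notation

Write $\Omega=(A+B)^{-1}(0)$, and let $\rightharpoonup$ denote weak convergence. The letters $c,C$ denote positive constants that may change from line to line. To a pair $(r,\alpha)$ we attach the numbers

$$t=\alpha r,\quad \delta=2-\frac r{2\kappa},\quad \varepsilon=(\alpha-\delta)_+,\quad \chi=\min\Big\{\frac r\kappa,\Big(2-\frac r\kappa\Big)^2\Big\},\quad \mu=\frac{\alpha\varepsilon^2}{\varepsilon+\chi}, \tag{3}$$

with $\mu=0$ if $\varepsilon=0$. A subscript $n$ refers to the pair $(r_n,\alpha_n)$.

Replacing $(A,B,r)$ by $(\kappa A,\kappa B,r/\kappa)$ does not change (2). *We therefore take $\kappa=1$ in the rest of this section and in all proofs.* Then

$$2-t=r(\delta-\alpha)+\tfrac12(2-r)^2. \tag{4}$$

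We use the following standard facts [10]. The operator $A+B$ is maximal monotone, $\Omega$ is closed and convex, and resolvents are nonexpansive. In particular $T_r$ is $(1+r)$-Lipschitz. The map $T_1$ is nonexpansive, so $I-T_1$ is demiclosed.

Put $\operatorname{res}(x)=\|x-T_1x\|$. If $b\in Bp$, then $p=(I+rB)^{-1}(p+rb)$, and hence

$$\operatorname{res}(x)\le2\|x-p\|+\|Ax+b\|,\qquad \|T_rp-p\|\le r\|Ap+b\|. \tag{5}$$

**Lemma 1** (see [11] and [1, Lemma 5]). *Let $X$ be nonempty, closed and convex. Suppose that $\|x_{n+1}-z\|\le\|x_n-z\|+\eta_n$ for all $z\in X$, where $\eta_n\ge0$ is summable. If all weak cluster points of $(x_n)$ lie in $X$, then $(P_Xx_n)$ converges strongly and $x_n\rightharpoonup\lim P_Xx_n$.*

**Definition 2.** A pair is *regular* if $\alpha>0$ and $\varepsilon\le c_*\chi$, where $c_*\le1/10$ is the absolute constant fixed in Lemma 3. Regular pairs satisfy $r\le5$ and $2-\alpha\ge r/4$.

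The next lemma is purely algebraic. Case (i) models a forward-backward step, and case (ii) models a backward-forward step in the sense of [12].

**Lemma 3.** *For $x,u,b\in\mathscr H$ put $d=r(u+b)$ and $w=u-d/2$. Consider either of the choices*

*(i) $\sigma=\langle u,x-u\rangle$ and $\sigma'=\langle b,x-d\rangle$;*

*(ii) $\sigma=\langle u,x-rb-u\rangle$ and $\sigma'=\langle b,x-rb\rangle$.*

*There are absolute constants $c_*,C_0$ such that, for every regular pair,*

$$\|x-\alpha d\|^2+t\big(a\sigma+a'\sigma'+\|w\|^2\big)+\alpha|\delta-\alpha|\,\|d\|^2\le(1+C_0\mu)\|x\|^2. \tag{6}$$

*Here $a,a'\in[1,3]$ depend only on the pair and on the case.*

*Proof.* Let $E=\sigma+\sigma'+\|w\|^2$. In both cases expansion gives $\langle d,x\rangle=rE+(1-r/4)\|d\|^2$. Therefore

$$\|x\|^2-\|x-\alpha d\|^2=2tE+\alpha(\delta-\alpha)\|d\|^2. \tag{7}$$

This proves (6) when $\varepsilon=0$. Substituting $u=d/2+w$ in $\sigma$ gives, in cases (i) and (ii) respectively,

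$$\tfrac{2-r}4\|d\|^2=2\sigma-rE-2\langle w,x-d-w\rangle, \tag{8}$$

$$\tfrac{2-r}4\|d\|^2=rE-2\sigma+2\langle w,x+(r-2)d+(r-1)w\rangle. \tag{9}$$

Let $\varepsilon>0$ and $\theta=\varepsilon/(r(2-r))$. Since $\chi\le r(2-r)^2$, we have $|\theta|\le3c_*$ and $t\theta^2\le\min\{2\mu,c_*\alpha\varepsilon\}$. The right side of (7) equals

$$2tE+2\alpha\varepsilon\|d\|^2-3t\theta(2-r)\|d\|^2.$$

Insert (8) or (9) in the last term. This changes the coefficients of $t\sigma$, $t\sigma'$ and $t\|w\|^2$ by $O(c_*)$. The remaining terms are bounded in absolute value by

$$Ct|\theta|\,\|w\|(\|x\|+\|d\|)\le\tfrac t2\|w\|^2+Ct\theta^2(\|x\|^2+\|d\|^2).$$

Thus (6) holds if $c_*$ is small enough. □

An *exact regular orbit* is a sequence (2) with $e_n=0$, regular pairs, and $\sum\mu_n<\infty$. For such an orbit put

$$s_n=\sum_{i<n}t_i,\quad p_n=T_{r_n}x_n,\quad d_n=x_n-p_n=r_nv_n,\quad u_n=Ax_n,\quad b_n=v_n-u_n\in Bp_n,$$

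$$H_{nm}=\langle u_n-u_m,(x_n-u_n)-(x_m-u_m)\rangle+\langle b_n-b_m,p_n-p_m\rangle. \tag{10}$$

Both terms of $H_{nm}$ are nonnegative. Lemma 3(i), applied to differences, shows that the map of step $n$ is $(1+C_0\mu_n)$-Lipschitz. Put $\Pi_n=\prod_{i\ge n}(1+C_0\mu_i)$. By (5),

$$\|x_m-p\|\le\Pi_n\big(\|x_n-p\|+(s_m-s_n)\|Ap+b\|\big)\qquad(m\ge n,\ b\in Bp). \tag{11}$$

**Lemma 4.** *For every $\Lambda\ge1$ there are $L,C>0$ with the following property. Let $N\ge2$. For $0\le n<N$ let $t_n\in(0,\Lambda]$, $\varrho_n\in[0,\Lambda]$, $c_n,c'_n\in[1/\Lambda,\Lambda]$ and $f_n\in\mathscr H$, and put $s_n=\sum_{i<n}t_i$. For $y=(y_0,\dots,y_N)$ write*

$$\dot y_n=(y_n-y_{n+1})/t_n,\qquad \hat y_n=y_n-\varrho_n\dot y_n.$$

*Let $y$ be the unique minimizer of $\sum t_n(c_n\|f_n-\hat y_n\|^2+L^2c_n'\|\dot y_n\|^2)$, so that*

$$\sum t_nc_n\langle f_n-\hat y_n,\hat\varphi_n\rangle=L^2\sum t_nc'_n\langle\dot y_n,\dot\varphi_n\rangle\quad\text{for all }\varphi. \tag{12}$$

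*Then, with coefficients independent of $f$:*

*(i) $\hat y_n=\sum_mG_{nm}t_mc_mf_m$, where $G$ is symmetric, $\sum_mG_{nm}t_mc_m=1$, and $G_{nm}\ge C^{-1}e^{-C|s_n-s_m|}$ for $n\ne m$;*

*(ii) $y_0=\sum_m\omega_mf_m$, where $\omega_m\ge0$, $\sum\omega_m=1$ and $\sum\omega_ms_m\le C$.*

*Proof.* Linearity, symmetry and the reproduction of constants follow from (12). It remains to consider the scalar data $f_m=1$ and $f_n=0$ for $n\ne m$.

Put $\lambda=1/L$, $h_n=\hat y_n-f_n$ and $j_n=\lambda^2\sum_{i<n}t_ic_ih_i$. Summation by parts in (12) gives

$$j_0=j_N=0,\qquad -c'_n\dot y_n=j_n+\lambda^2(t_n-\varrho_n)c_nh_n. \tag{13}$$

For small $\lambda$ and $n<m$, this is a homogeneous linear recursion for $(y_n,j_n)$. Consider its solution starting from $(1,0)$. If $y_n>0$ and $j_n=\lambda k_ny_n$ with $0\le k_n\le2\Lambda$, then $\hat y_n=(1+O(\lambda))y_n$ and

$$\frac{y_{n+1}}{y_n}=1+\lambda t_n\Big(\frac{k_n}{c'_n}+O(\lambda)\Big),\qquad k_{n+1}=k_n+\lambda t_n\Big(c_n-\frac{k_n^2}{c_n'}+O(\lambda)\Big). \tag{14}$$

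Fix $\lambda$ small in terms of $\Lambda$. The last bracket is at least $1/(2\Lambda)$ when $k_n\le1/(2\Lambda)$, and it is negative when $k_n\ge3\Lambda/2$. By induction, $0<k_n\le2\Lambda$ for $1\le n\le m$, and $k_n\ge1/(4\Lambda)$ once $s_n\ge L$. The same argument applies from the right end, with $t_n-\varrho_n$ in place of $\varrho_n$.

On each side of $m$ the minimizer is a multiple of such a solution. Hence $j_m=\lambda k^-y_m$ and $j_{m+1}=-\lambda k^+y_{m+1}$, where $k^\pm\in[0,2\Lambda]$ and $k^-+k^+>0$. By (13),

$$c_m'(y_{m+1}-y_m)=t_mj_m+(t_m-\varrho_m)(j_{m+1}-j_m),$$

so $y_{m+1}=(1+O(\lambda))y_m$. Taking $\varphi=y$ in (12) gives $h_m^2\le-h_m$, that is, $-1\le h_m\le0$. Thus

$$k^-y_m+k^+y_{m+1}=\lambda t_mc_m|h_m|,$$

and $y_m\ge ct_m|h_m|\ge0$. Also $1-|h_m|=\hat y_m\le C(y_m+|h_m|)$ by (13). Therefore $y_m\ge ct_m$. Now (14) gives (i) and $\omega_m\ge0$.

If $s_m\ge L$, then $k^-\ge1/(4\Lambda)$, so $y_m\le Ct_m$. In that case (14) gives $\omega_m=y_0\le Ct_me^{-cs_m}$. This proves (ii). □

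The next proof combines the two cases of Lemma 3 in the manner of a parallel sum of quadratic forms [13].

**Lemma 5.** *Every exact regular orbit has the following properties.*

*(i) $\operatorname{res}(x_m)\le C\operatorname{res}(x_n)$ for all $m\ge n$, where $C$ depends only on an upper bound for $\sum\mu_i$.*

*(ii) $\sum_{|s_n-s_m|\le R}t_nt_mH_{nm}<\infty$ for every $R>0$.*

*Proof.* Fix $N\ge2$ and put $\pi_n=\prod_{i\le n}(1+C_0\mu_i)^{-1}$. Let $a_n,a_n'$ and $\tilde a_n,\tilde a_n'$ be the coefficients in cases (i) and (ii) of Lemma 3. Apply Lemma 4 twice, with the same $L$:

- to $f_n=p_n$, with $\varrho_n=r_n$ and weights $(\pi_na'_n,\pi_n\tilde a'_n)$, obtaining $y$;
- to $f_n=u_n$, with $\varrho_n=0$ and weights $(\pi_na_n,\pi_n\tilde a_n)$, obtaining $q$.

Below, hats refer to $\varrho_n=r_n$. Define $\beta$ recursively by $\beta_0=-q_0$ and $\hat\beta_n=\dot y_n-q_n$. The sequence $g=q+\beta$ satisfies

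$$g_0=0,\qquad g_{n+1}=g_n-t_n(\dot q_n+\dot\beta_n),\qquad g_n-r_n\dot\beta_n=\dot y_n.$$

Apply Lemma 3(i) to $(x_n-y_n,\ u_n-q_n,\ b_n-\hat\beta_n)$. For this triple the vector $x-\alpha d$ is $x_{n+1}-y_{n+1}$, and

$$\sigma=\langle u_n-q_n,\ x_n-u_n-(y_n-q_n)\rangle,\qquad \sigma'=\langle b_n-\hat\beta_n,\ p_n-\hat y_n\rangle.$$

Apply Lemma 3(ii) to $(g_n,\dot q_n,\dot\beta_n)$, for which $\sigma=\langle\dot q_n,\dot y_n-\dot q_n\rangle$ and $\sigma'=\langle\dot\beta_n,\dot y_n\rangle$.

Multiply the two inequalities by $\pi_n$ and $L^2\pi_n$, and sum over $n<N$. The norms telescope. Use (12) with $\varphi=\beta$ for the first minimization and with $\varphi=y-q$ for the second. The terms $\sigma,\sigma'$ then add up to

$$\mathcal D=\sum t_n\pi_n\big(a_n\langle u_n-q_n,x_n-u_n\rangle+a_n'\langle b_n,p_n-\hat y_n\rangle\big).$$

Lemma 4(i) and symmetrization in $n,m$ give

$$\mathcal D\ge c\sum_{n,m<N}t_nt_me^{-C|s_n-s_m|}H_{nm}\ge0.$$

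Consequently $\mathcal D$, $\|g_N\|^2$ and the weighted squares coming from (6) are all at most $C\|x_0-y_0\|^2$.

For $p=T_1x_0$ and $b=x_0-p-Ax_0\in Bp$ we have $\|Ap+b\|\le2\operatorname{res}(x_0)$. By (5) and (11), $\|p_m-x_0\|\le C(1+s_m)\operatorname{res}(x_0)$. Lemma 4(ii) now gives $\|x_0-y_0\|\le C\operatorname{res}(x_0)$. Letting $N\to\infty$ proves (ii).

For (i) we may assume $0=n<m$. Take $N=m+1$ and replace the pair with index $m$ by $(1,1)$, which does not change $x_m$. The squares at this step bound

$$\|d_m-\dot y_m\|,\qquad\|\dot q_m+\dot\beta_m\|,\qquad\|\dot q_m-\dot\beta_m\|$$

by $C\operatorname{res}(x_0)$. Since $\dot y_m=g_N+\dot q_m$ and $\|d_m\|=\operatorname{res}(x_m)$, (i) follows. □

## 3. Weak Convergence Theorem

The closest earlier results for (2) are the following.

1. Combettes [4] treated $\alpha_n\le1$ with $\liminf\alpha_n>0$ and steps in a compact subset of $(0,2\kappa)$.
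2. Jiao and Wang [1, Theorems 6 and 7] allowed $\alpha_n\le4\kappa/(2\kappa+r_n)$. They assumed either uniform margins, or a divergent series together with steps of bounded variation. We read their Theorem 6 with lower limits and with $\liminf r_n>0$, as its proof requires.
3. Combettes and Yamada [5, Proposition 4.4] raised the bound to $\delta_n$, with uniform margins.
4. Steps below $4\kappa$ are treated in [6], in [7, Corollary 3.4] for a constant step, and in [8] for variable parameters with uniform margins.

For $A=0$ and $\alpha_n=1$, Brézis and Lions [9] proved weak convergence when $\sum r_n^2=\infty$. Condition (C2) below descends from theirs.

**Theorem 6.** *Let $r_n>0$ and $\alpha_n\ge0$. In the notation (3), assume that*

*(C1) $\displaystyle\sum_n\frac{\alpha_n\varepsilon_n^2}{\varepsilon_n+\chi_n}<\infty$;*

*(C2) $\displaystyle\sum_n\alpha_n|2-\alpha_n|\min\{r_n,\kappa\}^2=\infty$;*

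*(C3) $\displaystyle\sum_n\alpha_nr_n|2\kappa-\alpha_nr_n|=\infty$.*

*If $\Omega\ne\emptyset$ and $\sum\|e_n\|<\infty$, then the sequence (2) converges weakly to $\lim_nP_\Omega x_n\in\Omega$.*

*Proof.* **Step 1: reduction.** By (C1), $\alpha_n\varepsilon_n$ is summable over the pairs with $\varepsilon_n>c_*\chi_n$. For these pairs replace $\alpha_n$ by $\alpha_n'=\max\{\delta_n,0\}$. We have

$$(\alpha_n-\alpha_n')(1+r_n)\le C\alpha_n\varepsilon_n,$$

because $\alpha_n\ge1/2$ if $r_n\le3$, and $\varepsilon_n\ge cr_n$ otherwise. So $\alpha_n$ and $t_n$ change by summable amounts, and (C2), (C3) are preserved. Together with Lemma 3, the same bound gives

$$\|x_{n+1}-z\|\le(1+C\mu_n)\|x_n-z\|+\|e_n\|\qquad(z\in\Omega).$$

Thus $(x_n)$ is bounded, and the replacement can be absorbed in the errors. Lemma 1 applies to the intersection of $\Omega$ with a large ball. It therefore suffices to show that all weak cluster points lie in $\Omega$.

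The exact orbit started from $x_N$ stays within $C\sum_{n\ge N}\|e_n\|$ of $(x_n)$. Since $\Omega$ is closed, we may assume that $e_n=0$. After deleting the steps with $\alpha_n=0$, we have an exact regular orbit.

If $\liminf\operatorname{res}(x_n)=0$, Lemma 5(i) and demiclosedness finish the proof. *Assume from now on that $\inf\operatorname{res}(x_n)>0$.* Then $\|d_n\|\ge cr_n$ by (5).

Fix $z\in\Omega$. Replacing $A,B$ by $A(z+\cdot)-Az$ and $B(z+\cdot)+Az$, we may suppose that $z=0$ and $A0=0\in B0$. Put

$$w_n=u_n-d_n/2,\qquad\sigma_n=\langle u_n,x_n-u_n\rangle+\langle b_n,p_n\rangle,\qquad E_n=\sigma_n+\|w_n\|^2.$$

Both terms of $\sigma_n$ are nonnegative. By (6), $\|x_n\|$ converges. By (8) and boundedness, $(2-r_n)^2\|d_n\|^4\le CE_n$. Summing (6) gives

$$\sum t_nE_n<\infty,\qquad\sum\alpha_n|\delta_n-\alpha_n|r_n^2<\infty,\qquad\sum t_n(2-r_n)^2\|d_n\|^4<\infty. \tag{15}$$

**Step 2: only small steps matter.** By (4) and (15), $\sum_{r_n\ge1}t_n|2-t_n|<\infty$. Let $J=\{n:r_n\ge1,\ t_n\ge1\}$. Then $t_n$ is summable over the indices $n\notin J$ with $r_n\ge1$. From (C3) and (15) we obtain

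$$\sum_{n\notin J}t_n=\infty,\qquad\sum_{n\notin J}t_n\big(r_n^4+\|d_n\|^4+\|u_n\|^4\big)<\infty. \tag{16}$$

Suppose that $J$ is infinite. Along $J$, (15) gives $r_n\to2$, $\alpha_n\to1$ and $w_n\to0$. Hence $b_n\to0$ and $x_{n+1}-p_n\to0$ along $J$. Apply (11) and (5) with $(p,b)=(p_n,b_n)$. Since the residuals are bounded below, there is $\eta>0$ such that $\|u_m\|\ge\eta$ whenever $n\in J$ is large, $m>n$ and $s_m-s_{n+1}\le\eta$.

By the second part of (16), the numbers $\min\{\eta,s_{n'}-s_{n+1}\}$ are summable over consecutive elements $n<n'$ of $J$. This contradicts the first part. So $J$ is finite, and (16) holds with sums over all $n$. In particular $s_n\to\infty$, and $t_n\to0$ because $t_n\le2r_n$.

**Step 3: a limit curve.** Let $x_{n_k}\rightharpoonup x^*$. Let $x(s)$ be the piecewise affine curve with $x(s_n)=x_n$. Extend $p_n,v_n,u_n,b_n,d_n,E_n$ as constants on $[s_n,s_{n+1})$. Then $x'=-v$, and $\|x-p\|\le\|d\|$. Put

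$$\mathsf k(s)=\frac1{\pi\cosh s},\qquad \tilde x(T)=\int_0^\infty\mathsf k(T-s)x(s)\,ds.$$

All derivatives of $\tilde x$ are bounded. After passing to a subsequence, $\tilde x^{(i)}(s_{n_k}+\tau)\rightharpoonup y^{(i)}(\tau)$ for all $i$ and $\tau$, where $y$ is smooth with bounded derivatives.

Average the two monotonicity inequalities between a fixed point of a graph and the orbit against $\mathsf k(s_{n_k}+\tau-s)$. Integrals involving $v$ are improper and are evaluated by parts. The averages of $\|u\|$, $\|d\|$ and $E$ tend to zero by (15) and (16). In the limit, for all $x\in\mathscr H$ and $b\in Bp$,

$$\langle Ax,x-Ax-y(\tau)\rangle\ge0,\qquad\langle b,p-y(\tau)\rangle+\langle p,y'(\tau)\rangle\ge0. \tag{17}$$

Adding these at $x_n$ and $(p_n,b_n)$ gives

$$S_n(\tau):=\sigma_n-\langle v_n,y(\tau)\rangle+\langle p_n,y'(\tau)\rangle\ge0,\qquad|S_n'|\le S_n. \tag{18}$$

The derivative bound holds because $|\mathsf k'|\le\mathsf k$ and $S_n$ is a limit of convolutions of $\mathsf k$ with nonnegative functions.

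Next we show that the means of $y$ converge uniformly; compare Bruck's use of asymptotic isometry [14]. Expanding (10) and using Lemma 5(ii), (15) and (16), we see that

$$\langle v(s),p(s')\rangle+\langle p(s),v(s')\rangle$$

tends to zero in $L^1([T-R,T+R]^2)$ as $T\to\infty$. Put $X_T(\varphi)=\int_0^\infty\varphi(s-T)x(s)\,ds$. Integration by parts gives

$$\langle X_T(\varphi'),X_T(\psi)\rangle+\langle X_T(\varphi),X_T(\psi')\rangle\to0$$

for $\varphi,\psi\in C^1_c(\mathbb R)$. By density this extends to $W^{1,1}(\mathbb R)$. Hence $\frac d{dT}\langle\tilde x(T+\tau),\tilde x(T+\tau')\rangle\to0$.

Along a further subsequence $T=s_{n_k}$, these inner products therefore converge to a continuous positive definite function of $\tau-\tau'$. Bochner's theorem and weak lower semicontinuity provide a finite measure $\nu$ with

$$\Big\|\int\varphi y\Big\|^2\le\int\Big|\int\varphi(\tau)e^{i\xi\tau}d\tau\Big|^2d\nu(\xi)\qquad(\varphi\in L^1).$$

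The mean of $e^{i\xi\tau}$ over an interval of length $\ell$ equals $1$ at $\xi=0$ and has modulus at most $\min\{1,2/(\ell|\xi|)\}$. Apply the inequality to the difference of two means. It follows that the means of $y$ over intervals of length $\ell$ converge strongly to one point $z^*$ as $\ell\to\infty$, uniformly in the position of the interval.

Averaging (17) gives $\langle Ap+b,p-z^*\rangle\ge0$ whenever $b\in Bp$. So $z^*\in\Omega$ by maximality. The point $z$ in Step 1 was arbitrary, and we now take it to be $z^*$. Thus *the means of $y$ tend uniformly to $0$.*

**Step 4: $y=0$.** Since

$$\alpha_n(2-\alpha_n)r_n^2=\tfrac12t_nr_n^2+\alpha_n(\delta_n-\alpha_n)r_n^2, \tag{19}$$

(C2) and (15) give $\sum t_nr_n^2=\infty$.

Suppose that $\|y(\tau^*)\|^2=8\gamma>0$. There are arbitrarily large $N$ with $\langle x_N,y(\tau^*)\rangle\ge4\gamma$. For such an $N$ put $\tau_n=\tau^*+s_n-s_N$ and $F_n=\langle x_n,y(\tau_n)\rangle$. Then

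$$F_{n+1}-F_n=-\tfrac{t_n}2\langle v_n,y(\tau_n)+y(\tau_{n+1})\rangle+\big\langle p_n+(r_n-\tfrac{t_n}2)v_n,\ y(\tau_{n+1})-y(\tau_n)\big\rangle.$$

Insert (18), use the trapezoidal rule for $y'$, and note that $|\langle v_n,y'\rangle|\le C+S_n$ by (18). This gives

$$F_{n+1}-F_n\ge\tfrac12t_nS_n(\tau_n)-t_nE_n-Ct_n^3-C\alpha_n(2-\alpha_n)r_n^2\big(1+S_n(\tau_n)\big).$$

Let $r_*>0$ be small. By (15) and (19),

$$F_{n+1}-F_n\ge\tfrac14t_nS_n(\tau_n)-C_1t_nr_n^2-\eta_n\qquad(r_n\le r_*), \tag{20}$$

where $C_1$ and the summable sequence $(\eta_n)$ do not depend on $N$ or $r_*$. Over the indices $n\ge N$ with $r_n>r_*$, both $\sum t_n$ and $\sum|F_{n+1}-F_n|$ tend to zero as $N\to\infty$, by (16).

Put $\eta=\gamma/(2C_1)$. For large $N$ choose $N'$ with $\sum_{N\le n<N'}t_nr_n^2\in[\eta,2\eta]$. Let $W$ be the set of $n\in[N,N')$ with $r_n\le r_*$. Since $F_n$ is bounded, (20) yields

$$F_n\ge2\gamma\quad(n\in W),\qquad\sum_{n\in W}t_nS_n(\tau_n)\le C.$$

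Let $n\in W$ and $E_n\le1$. By (18), $\langle p_n,y(\tau_n)\rangle\ge F_n-Cr_*\ge\gamma$. By Step 3 there is a fixed $\ell$ such that $\langle p_n,y(\cdot)\rangle$ has mean at most $\gamma/2$ on $[\tau_n-\ell,\tau_n]$. Hence, at some point $\tau$ of this interval,

$$\frac\gamma{2\ell}\le\langle p_n,y'(\tau)\rangle\le S_n(\tau)+\langle v_n,y(\tau)\rangle\le e^\ell S_n(\tau_n)+\frac{C\sqrt{E_n}}{r_n}.$$

The last step uses $r_nv_n=2u_n-2w_n$ and the bound $\langle u_n,y(\tau)\rangle\le E_n$ from (17). The inequality between the two ends also holds when $E_n>1$, after enlarging $C$. Multiply it by $t_nr_n^2$, sum over $W$ and apply Cauchy–Schwarz:

$$\frac\gamma{2\ell}\big(\eta-o(1)\big)\le Ce^\ell r_*^2+C\Big(2\eta\sum_{n\ge N}t_nE_n\Big)^{1/2}.$$

Letting $N\to\infty$ and then $r_*\to0$ gives a contradiction.

**Step 5: $x^*=0$.** The Fourier transform of $\mathsf k$ has no zeros. By Wiener's theorem its translates span a dense subspace of $L^1$. Hence $y=0$ implies $X_{s_{n_k}}(\varphi)\rightharpoonup0$ for all $\varphi\in L^1$.

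Let $p\in\operatorname{dom}B$. Squaring (11) and using the convergence of $\|x_n\|$ gives, as $n\to\infty$,

$$\langle x_m-x_n,p\rangle\ge-C_p(s_m-s_n)-o(1)\qquad(0\le s_m-s_n\le1).$$

Averaging over $[s_{n_k},s_{n_k}+h]$ and over $[s_{n_k}-h,s_{n_k}]$ shows that $|\langle x^*,p\rangle|\le C_ph$ for all small $h>0$. Thus $x^*\perp\operatorname{dom}B$.

On the other hand, step $n$ multiplies the component of $x_n$ in $(\operatorname{dom}B)^\perp$ by $1-\alpha_n$. Since $\sum\alpha_n(2-\alpha_n)\ge\sum t_n/4=\infty$, this component tends to zero. Therefore $x^*=0\in\Omega$. □

The conditions are also necessary in the following sense. Placing the iterates along a curve with a translation-invariant kernel is a device of Bauschke and Tung [15], who used it to disprove strong convergence of Cesàro means.

**Theorem 7.** *Let $r_n>0$ and $\alpha_n\ge0$.*

*(i) If (C2) or (C3) fails, there is a linear problem in $\mathbb R^2$ with $\Omega=\{0\}$ and a sequence (2), with at most one nonzero error, that does not converge to $0$.*

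*(ii) If (C1) fails, there are a rearrangement of the pairs $(r_n,\alpha_n)$, a solvable problem (1) on some Hilbert space, and summable errors for which the sequence (2) is unbounded.*

*Proof.* (i) For $A=I$ and $B=0$, an exact step multiplies $\|x_n\|^2$ by $1-t_n(2-t_n)$. For $A=0$ and $B$ the rotation by $\pi/2$, the factor is $1-\alpha_n(2-\alpha_n)r_n^2/(1+r_n^2)$. If the corresponding series converges, a tail of the product has a positive limit. One error makes the iterate nonzero at the start of that tail.

(ii) It suffices to prove the following claim.

*Claim. For every $Q$ there are a finite list of distinct indices, avoiding any given finite set, and a problem with $A0=0\in B0$, such that some run of (2) along the list satisfies $\|x_N\|\ge Q(\|x_0\|+\sum\|e_n\|)>0$.*

Indeed, build a rearrangement by alternating the smallest unused index with a new list for $Q=4^j$, $j=1,2,\dots$. Rescale the $j$th problem so that $\|x_0\|+\sum\|e_n\|=2^{-j}$. Take the direct sum of the problems and start at $0$. An error places the $j$th component at its starting point just before the $j$th list. The errors are summable, and the $j$th component reaches norm at least $2^j$.

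**Step 1: elementary cases.** On $\mathbb R$, the problems with $B=N_{\{0\}}$, and with $A=I$, $B=0$, have multipliers $1-\alpha$ and $1-t$. They prove the claim unless $(\alpha_n-2)_+$ and $(t_n-2)_+$ are summable, which we now assume.

If $\varepsilon>\chi$, then $\alpha-2\ge\varepsilon/2$ for $r\le1$, and $t-2\ge\varepsilon/2$ for $r>1$ by (4). Since $\mu\le(2+\varepsilon)\varepsilon$, these pairs contribute a finite amount to $\sum\mu_n$. We keep only the pairs with $\alpha>0$ and $0<\varepsilon\le\chi$. They satisfy $\mu\le t$.

Suppose that $\sum_{r_n\le R}\mu_n<\infty$ for every $R$. As $(t_n)$ is bounded, there are lists with $\sum\alpha_n\le1/2$ and $\sum t_n$ arbitrarily large. Let $B=N_{\mathbb R\times\{0\}}$, and let $A$ be the orthogonal projection onto the span of $(\sin\vartheta,-\cos\vartheta)$, with $\vartheta>0$ small. The coordinates $(\xi_n,\xi_n')$ of the exact orbit from $(0,1)$ satisfy

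$$\xi'_n\ge\tfrac12,\qquad\xi_{n+1}=\xi_n+t_n\sin^2\vartheta\,(\xi'_n\cot\vartheta-\xi_n).$$

For a long enough list, $\xi_N\ge\frac14\cot\vartheta$, which proves the claim.

We may therefore assume that $r_n\le R$ for a fixed $R\ge1$, with $\sum\mu_n=\infty$. Passing to a subfamily, we may also assume that either all $r_n\le1$ or all $r_n\ge1$.

**Step 2: parameters.** We shall choose, in this order, $c_0$ small, $K$ large, and $\eta,\lambda$ small. In Steps 2–4 the constants $c,C$ depend only on $R$.

Sort the numbers $\log(\sqrt{\varepsilon_n/\chi_n}/r_n)$ into finitely many short intervals modulo $\log(2e^R)$. This gives a subfamily with $\sum\mu_n=\infty$, and numbers $L_n$ in one two-sided geometric progression of ratio $2e^R$, such that

$$L_n^2r_n^2\chi_n\le\varepsilon_n\le(1+\eta)L_n^2r_n^2\chi_n.$$

In particular $L_nr_n\le1$. Take finitely many of these pairs. Number them $0,\dots,N$ so that $L_n$ is nonincreasing and, within each group of equal $L_n$, $r_n$ is nondecreasing. Omitting the index, define

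$$V=\lambda Le^{-r\max\{1,L\}},\quad\zeta=L^2r^3\chi,\quad k=rV,\quad h=k-V\Big(\frac{r^2}4-\frac\zeta2\Big),\quad\theta=c_0\zeta V^2,$$

$$\nu=\lambda\min\{L,1\},\qquad\beta=\lambda\min\{L,1/L\}.$$

Since $r\max\{1,L\}\le R$, we have

$$V\asymp\lambda L,\quad k+|h|\le C\nu,\quad\zeta V\le r^2V\le C\beta,\quad\nu^2\asymp V\beta,\quad0\le\alpha k-2h\le\eta\zeta V. \tag{21}$$

For $n<m$ write $\Delta f=f_n-f_m$ and $D=D_{nm}=1-V_m/V_n$. For different groups, $D\ge1/2$. Within a group, $D\asymp|\Delta r|\max\{1,L\}$ and $|\Delta\zeta|\le C|\Delta(r^2)|$. In both cases,

$$|\Delta k|+|\Delta h|\le C\nu_nD,\qquad V_m\big(|\Delta(r^2)|+|\Delta\zeta|\big)\le C\beta_mD,$$
$$|\Delta(k-h)|+|\Delta(r\theta)|\le C(\beta_n+\beta_m)D,\qquad|\Delta\theta|\le C\lambda V_nD. \tag{22}$$

Put $\iota_n=K(\beta_n+\beta_{n+1})D_{n,n+1}$. Define positions and amplitudes by

$$z_0=0,\quad z_{n+1}=z_n+\alpha_nk_n+\iota_n,\qquad\rho_0=1,\quad\rho_{n+1}=(1+t_n\theta_n)\rho_n.$$

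The sum of $D_{i,i+1}$ over any one group is at most $R+1$. Summing over the geometric progression gives $\sum\iota_n\le CK\lambda$.

For $l=(z_m+h_m)-(z_n+h_n)$ we claim that

$$0<z_m-z_n\le2l,\quad(\beta_n+\beta_m)D\le\frac{4l}K,\quad|\Delta k|+|\Delta h|\le Cl,\quad1\le\frac{\rho_m}{\rho_n}\le e^{C\lambda l}. \tag{23}$$

By construction, $z_m-z_n\ge K(\beta_n+\beta_m)D/2$. If all steps are at most $1$, then $3k/4\le h\le\alpha k/2$, so $l\ge(z_m-z_n)/2+h_m\ge h_n+h_m$. If all steps are at least $1$, then $\nu=\beta$, so $|\Delta k|+|\Delta h|\le C(z_m-z_n)/K$. Either case gives the first three estimates. The last one follows from $t_i\theta_i\le C\lambda\alpha_ik_i$.

Finally put

$$j_i=\nu_iD_{i,i+1},\qquad\omega_n=\sum_{n\le i<N}j_ie^{-(z_{i+1}-z_n)/2}.$$

Summation over the groups gives

$$\omega_n\le C\sqrt{\lambda V_n},\qquad\sum_{n\le i<m}j_i\le C\sqrt{\lambda V_n}\,D,\qquad\sum_i\frac{j_i}{\sqrt{V_i}}\le C\sqrt\lambda. \tag{24}$$

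Since $t_n\le(z_{n+1}-z_n)/V_n$ and $V_n$ is nonincreasing, Minkowski's inequality yields

$$\sum_{n<N}t_n\omega_n^2\le\Big(\sum_i\frac{j_i}{\sqrt{V_i}}\Big)^2\le C\lambda. \tag{25}$$

**Step 3: the operators.** In $L^2(\mathbb R)$ let $\Gamma(z)=g(\cdot-z)$, where $g(\xi)=\sqrt{8/45}\,\xi_+^3e^{-\xi}$. This curve of unit vectors has three bounded derivatives, and

$$\langle\Gamma(z),\Gamma(z+l)\rangle=\phi(l)=e^{-l}\Big(1+l+\frac{2l^2}5+\frac{l^3}{15}\Big)\qquad(l\ge0).$$

Extend $\phi$ evenly and put $\psi=-\phi'$. Then $|\phi^{(i)}|\le C\phi$ for $i\le3$, and $\psi(l)\asymp\min\{l,1\}\phi(l)$ for $l>0$. Moreover $\phi''<0$ on $[0,2]$ and $\phi''>0$ on $[3,\infty)$. Fix $l_0\ge4$ such that $\phi(l)e^{l/2}\le1/8$ for $l\ge l_0$.

Let $k(\xi)=k_n$ on $[z_n,z_{n+1})$, extended by $k_0$ on the left and by $k_N$ on the right. Let $a(\xi)$ be the average of $k(\xi+\cdot)$ against a fixed smooth probability density supported in $[0,1]$. Then $|a|+|a'|\le C\lambda$. Hence

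$$(U^{-1}f)(\xi)=\sqrt{1+a'(\xi)}\,f(\xi+a(\xi))$$

defines a unitary operator $U$. Set $A=(I-U)/2$. It is linear and satisfies $\langle Ax,x\rangle=\|Ax\|^2$, so it is $1$-ism. Define

$$G_n=\int_0^1\Gamma'(z_n+2h_n\tau)\,d\tau,\qquad M_n=\Gamma(z_n)+h_nG_n,\qquad P_n=\Gamma(z_n)+k_nG_n.$$

The vector $M_n$ is the midpoint of $\Gamma(z_n)$ and $\Gamma(z_n+2h_n)$, and $M_n\perp G_n$. Also $\|AP_n\|\le C\lambda$. Put

$$p_n=\rho_nP_n,\qquad v_n=-\rho_nV_nG_n,\qquad b_n=v_n-\rho_nA\Gamma(z_n)+(K\omega_n^2-\theta_n)p_n.$$

We shall take for $B$ a maximal monotone extension of $\{(0,0)\}\cup\{(p_n,b_n)\}_{n\le N}$.

We need an estimate for $w_n=\frac12\rho_nW_n(z_n)$, where

$$W_n(z)=\Gamma(z)+k_n\int_0^1\Gamma'(z+2h_n\tau)\,d\tau-U\Gamma(z).$$

The estimate is

$$\|W_n(z)\|^2+\|W_n'(z)\|^2\le C\big(\omega_n^2+\lambda^2\zeta_nV_n^2\big)\qquad(z_n\le z\le z_n+2l_0). \tag{26}$$

To prove it, note that the first two terms of $W_n$ differ from $\Gamma(z+k_n)$ by $O(k_n|2h_n-k_n|)$, and so do their derivatives. Moreover

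$$k^2(2h-k)^2=k^4(1-r/2+\zeta/r)^2\le Ck^4\chi/r\le C\lambda^2\zeta V^2.$$

It remains to bound $U^{-1}\Gamma(z+k_n)-\Gamma(z)$ and its derivative. Up to sign these are

$$\sqrt{1+a'(\xi)}\,f(\xi-z+a(\xi)-k_n)-f(\xi-z),\qquad f\in\{g,g'\}.$$

For $\xi\ge z_n$, (22) gives $|a(\xi)-k_n|+|a'(\xi)|\le C\omega_ne^{(\xi-z_n)/2}$. The decay of $f$ and $f'$ then bounds the $L^2$ norm on this half-line by $C\omega_n$. For $\xi<z_n$ the second term vanishes. By a change of variable, the first has norm at most $\|f\|_{L^2(0,|a(z_n)-k_n|)}\le C\omega_n$. This proves (26).

**Step 4: monotonicity.** We have

$$p_n=\rho_n\Gamma(z_n)-r_nv_n=\rho_nM_n-\Big(\frac{r_n^2}4-\frac{\zeta_n}2\Big)v_n,\qquad w_n=\rho_nA\Gamma(z_n)-\frac{r_n}2v_n.$$

Using $\langle Ax,x\rangle=\|Ax\|^2$ and completing a square, we obtain

$$\begin{aligned}\langle\Delta b,\Delta p\rangle={}&\langle\Delta v,\Delta(\rho M)\rangle+\tfrac14(\Delta r)^2\langle v_n,v_m\rangle\\&+\tfrac12\langle\Delta v,\Delta(\zeta v)\rangle-\|\Delta w\|^2+\big\langle\Delta\big((K\omega^2-\theta)p\big),\Delta p\big\rangle.\end{aligned} \tag{27}$$

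The first term equals $\rho_n\rho_m\big(V_n\Psi(l,h_n,h_m)-V_m\Psi(l,h_m,h_n)\big)$, where

$$\Psi(l,h,h')=\frac14\sum_\pm\int_{-1}^1\psi(l+\tau h\pm h')\,d\tau.$$

The function $\Psi$ and its derivatives in $h,h'$ are odd in $l$, so these derivatives are $O(\psi(l))$. Hence both values of $\Psi$ are at least $\psi(l)/2$, and by (22) they differ by at most $C\lambda D\psi(l)$.

Next, $\langle G_n,G_m\rangle$ is an average of $-\phi''$ over points within $C\lambda$ of $l$. It is positive for $l\le1$, and so it is always at least $-C\psi(l)$. By (22), $(\Delta r)^2V_m\le C\lambda D$. Therefore, for small $\lambda$,

$$\text{the first line of (27) is at least } c\rho_n\rho_mV_nD\,\psi(l)\ge0. \tag{28}$$

*Suppose that $l\ge l_0$.* Then $\langle v_n,v_m\rangle\le0$. By (23) and the choice of $l_0$, $|\langle p_n,p_m\rangle|\le\rho_n^2/4$. By (26), the second line of (27) is at least

$$\sum_{i\in\{n,m\}}\rho_i^2\Big((c-C\lambda^2-Cc_0)\zeta_iV_i^2+(cK-C)\omega_i^2\Big)\ge0.$$

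The same estimate shows that

$$\langle b_n,p_n\rangle=\tfrac12\zeta_n\|v_n\|^2-\|w_n\|^2+(K\omega_n^2-\theta_n)\|p_n\|^2\ge0,$$

which is monotonicity against $(0,0)$.

*Suppose that $l<l_0$.* By homogeneity take $\rho_n=1$, so that $\rho_m=1+O(\lambda l)$. Put $Z=V_nDl$. The bound (28) is at least $cZ$.

Regard $M$ and $G$ as functions of the centre $z+h$ and of $h$. Their differences from $\Gamma(z+h)$ and $\Gamma'(z+h)$ have first derivatives $O(\lambda)$. Also $P=M+(k-h)G$ with $M\perp G$. Hence (22) and (23) give

$$\|\Delta p\|\asymp l,\qquad\big|\Delta\|p\|^2\big|\le C\lambda l,\qquad cV_nl\le\|\Delta v\|\le C(V_nD+V_ml). \tag{29}$$

The lower bound for $\|\Delta v\|$ holds because $G_n$ is at distance at least $cl$ from the line spanned by $G_m$. We now estimate the second line of (27) term by term.

By (22), (23) and (29),

$$\langle\Delta v,\Delta(\zeta v)\rangle=\zeta_n\|\Delta v\|^2+\Delta\zeta\,\langle v_m,\Delta v\rangle\ge c\zeta_nV_n^2l^2-C(\lambda+1/K)Z.$$

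The function $W_n(z)$ is Lipschitz in $(k_n,h_n)$, and $\nu_n^2D^2\le CV_n\beta_nD^2\le CZ/K$. So (26) gives

$$\|\Delta w\|^2\le C(\omega_n^2+\lambda^2\zeta_nV_n^2)l^2+CZ/K.$$

By (22) and (29),

$$|\langle\Delta(\theta p),\Delta p\rangle|\le Cc_0\zeta_nV_n^2l^2+C\lambda Z.$$

The definition of $\omega_n$ gives $\omega_m\le C\omega_n$ and $|\Delta\omega|\le C\omega_nl+\sum_{n\le i<m}j_i$. By (24), $|\Delta(\omega^2)|\le C\omega_n^2l+C\lambda V_nD$. Therefore

$$\langle\Delta(\omega^2p),\Delta p\rangle=\tfrac12(\omega_n^2+\omega_m^2)\|\Delta p\|^2+\tfrac12\Delta(\omega^2)\,\Delta\|p\|^2\ge c\omega_n^2l^2-C\lambda^2Z.$$

Altogether, $\langle\Delta b,\Delta p\rangle$ is at least

$$\Big(c-C\lambda-\frac CK-CK\lambda^2\Big)Z+(c-C\lambda^2-Cc_0)\zeta_nV_n^2l^2+(cK-C)\omega_n^2l^2.$$

This is nonnegative if $c_0$ is small, $K$ is large, and then $\lambda$ is small. Fix $c_0$ and $K$ accordingly. The operator $B$ now exists.

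**Step 5: the orbit.** Put $x_n=\rho_n(\Gamma(z_n)-r_n\theta_nP_n)$. Then

$$x_n-r_nAx_n=p_n+r_nb_n-r_nK\omega_n^2p_n+r_n^2\theta_nAp_n.$$

Since the resolvent is nonexpansive, $\alpha_n\|T_{r_n}x_n-p_n\|\le C\rho_nt_n(\omega_n^2+\lambda\theta_n)$. Furthermore,

$$\begin{aligned}\frac{x_{n+1}-x_n-\alpha_n(p_n-x_n)}{\rho_n}={}&\big[\Gamma(z_{n+1})-\Gamma(z_n)-\alpha_nk_nG_n\big]+t_n\theta_n\Big[\frac{x_{n+1}}{\rho_{n+1}}-P_n\Big]\\&+\big[r_n\theta_nP_n-r_{n+1}\theta_{n+1}P_{n+1}\big].\end{aligned}$$

By (21), the first term has norm at most $C(\iota_n+\eta t_n\theta_n)$. By (21) and (22), the other two have norm at most $C(\iota_n+\lambda t_n\theta_n)$.

Thus $(x_n)$ satisfies (2) with suitable errors. From $\sum_{n<N}\rho_nt_n\theta_n=\rho_N-1$, the bound on $\sum\iota_n$, and (25), we get

$$\sum_{n<N}\|e_n\|\le C(\eta+\lambda)\rho_N,\qquad\|x_0\|\le2,\qquad\|x_N\|\ge\rho_N/2.$$

Given $Q$, choose $\eta$ and $\lambda$ small. Since $t_n\theta_n\ge c\lambda^2\mu_n$, a long enough list makes $\rho_N$ as large as we wish. This proves the claim. □

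Call a parameter sequence *convergent* if (2) converges weakly to a point of $\Omega$ for every Hilbert space, every solvable problem (1) with the given $\kappa$, every starting point and all summable errors. The conditions (C1)–(C3) do not depend on the order of the pairs. Theorems 6 and 7 therefore give the following.

**Corollary 8.** *Let $r_n>0$ and $\alpha_n\ge0$ be arbitrary.*

*(i) Every rearrangement of $((r_n,\alpha_n))$ is convergent if and only if (C1), (C2) and (C3) hold.*

*(ii) Suppose that (C1) holds, as it does when $\alpha_n\le2-r_n/(2\kappa)$ for all $n$. Then the sequence is convergent in its given order if and only if (C2) and (C3) hold.*

**Remark 9.** If $0\le\alpha_n\le\delta_n$ and $\sum\alpha_n(\delta_n-\alpha_n)r_n^2=\infty$, then (C1)–(C3) hold, by (4) and $\delta_n\le2$. Since $4\kappa/(2\kappa+r)\le\delta$ for $r\le2\kappa$, this covers both theorems of [1] and all the parameter conditions in items 1–4 above. No bound on the variation of $(r_n)$ is needed.

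Two examples show what lies outside those results.

- Let $r_n=\kappa(n+1)^{-a}$ and $\alpha_n=\delta_n+(n+1)^{-b}$ with $a,b>0$. Every rearrangement is convergent exactly when $a\le1/3$ and $b>(1+a)/2$.
- Let $r_n=4\kappa$. Every rearrangement is convergent exactly when $\sum\alpha_n=\infty$ and $\sum\alpha_n^3<\infty$.

The necessity of (C1) uses rearrangement and errors. We do not claim it for one fixed order or for the error-free iteration.

## 4. Application

Let $X\subseteq\mathscr H$ be nonempty, closed and convex. The variational inequality problem asks for $x^*\in X$ with

$$\langle Ax^*,x-x^*\rangle\ge0\qquad(x\in X). \tag{30}$$

This is (1) with $B$ the normal cone operator $N_X$. Iteration (2) becomes

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_X(x_n-r_nAx_n)+e_n. \tag{31}$$

For this problem (C2) can be dropped.

**Corollary 10.** *Assume (C1). Then (C3) holds if and only if (31) converges weakly to a solution for every solvable problem (30) with $A$ $\kappa$-ism, every starting point and all summable errors.*

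*Proof.* For necessity take $X=\mathscr H$ and $A=I$, as in Theorem 7(i).

For sufficiency, note that the proof of Theorem 6 used (C2) only in Step 4, to show that $y=0$. After the normalization made there, $0\in X$ and $B=N_X+a$, where $\langle a,\cdot\rangle\ge0$ on $X$. Then

$$0\le\langle a,p_n\rangle\le\langle b_n,p_n\rangle\le E_n.$$

Averaging gives $y(s)\in X$ and $\langle a,y(s)\rangle=0$, so $0\in By(s)$. By (17), $\langle y(s),y'(\tau)\rangle\ge0$ for all $s,\tau$. Hence $\langle y(s),y(\tau)\rangle\ge\|y(s)\|^2$ for $\tau\ge s$. The means of $y$ tend to zero, so $y(s)=0$. □

Now let $f$ be convex and differentiable, with a $(1/\kappa)$-Lipschitz gradient. By the Baillon–Haddad theorem [10], $\nabla f$ is $\kappa$-ism. The minimizers of $f$ on $X$ are the solutions of (30) with $A=\nabla f$. Corollary 10 thus gives the following.

**Corollary 11.** *Suppose that such an $f$ attains its minimum on $X$, that (C1) and (C3) hold, and that $\sum\|e_n\|<\infty$. Then the gradient projection iteration*

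$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_X\big(x_n-r_n\nabla f(x_n)\big)+e_n$$

*converges weakly to a minimizer of $f$ on $X$.*

## References

[1] H. Jiao and F. Wang, "On an iterative method for finding a zero to the sum of two maximal monotone operators," *Journal of Applied Mathematics*, vol. 2014, Article ID 414031, 2014.

[2] P. L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM Journal on Numerical Analysis*, vol. 16, pp. 964–979, 1979.

[3] G. B. Passty, "Ergodic convergence to a zero of the sum of monotone operators in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 72, pp. 383–390, 1979.

[4] P. L. Combettes, "Solving monotone inclusions via compositions of nonexpansive averaged operators," *Optimization*, vol. 53, pp. 475–504, 2004.

[5] P. L. Combettes and I. Yamada, "Compositions and convex combinations of averaged nonexpansive operators," *Journal of Mathematical Analysis and Applications*, vol. 425, pp. 55–70, 2015.

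[6] P. Giselsson, "Nonlinear forward-backward splitting with projection correction," *SIAM Journal on Optimization*, vol. 31, pp. 2199–2226, 2021.

[7] F. J. Aragón-Artacho and D. Torregrosa-Belén, "A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes," arXiv:2108.01318.

[8] H. Sadeghi, S. Banert, and P. Giselsson, "Forward–backward splitting with deviations for monotone inclusions," arXiv:2112.00776.

[9] H. Brézis and P. L. Lions, "Produits infinis de résolvantes," *Israel Journal of Mathematics*, vol. 29, pp. 329–345, 1978.

[10] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[11] P. L. Combettes, "Quasi-Fejérian analysis of some optimization algorithms," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 115–152, Elsevier, 2001.

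[12] H. Attouch, J. Peypouquet, and P. Redont, "Backward–forward algorithms for structured monotone inclusions in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 457, pp. 1095–1117, 2018.

[13] W. N. Anderson and R. J. Duffin, "Series and parallel addition of matrices," *Journal of Mathematical Analysis and Applications*, vol. 26, pp. 576–594, 1969.

[14] R. E. Bruck, "On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set," *Israel Journal of Mathematics*, vol. 29, pp. 1–16, 1978.

[15] H. H. Bauschke and T. T. Tung, "Cesàro means of firmly nonexpansive iterates need not converge strongly," arXiv:2605.25491, 2026.
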